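# Recurrent Janossy Pooling: A State of Dimension $d+1$ Represents Every Continuous Permutation-Invariant Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the state of a recurrent network must be for its average over input orderings, its Janossy pooling, to be universal. For $n\ge 7$ points of $[0,1]^d$ the answer is exactly $d+1$. One continuous cell with a state of this dimension serves all these lengths and represents every continuous permutation-invariant target without error; only the readout changes. A state of dimension $d$ cannot represent even the mean together with the variance. By comparison, sum pooling is known to need dimension at least $d(n-1)$. We also measure the cost of using fewer orderings. Sorting requires dimension $nd$, while $n$ cyclic shifts bring this down to $2d+1$. With one random ordering and a state of dimension $m\gg d$, the best worst-case squared loss is $\exp(-\Theta(\frac md\log\frac md))$ for all $n\ge 2m/d+2$.

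## 1 Introduction

A pooling layer summarizes a collection of features in a way that ignores their order. A basic measure of its cost is how many real numbers it must hold while the collection is read. Known universal layers hold about as many as the input contains. We show that averaging a recurrent network over orderings removes this dependence on the size of the collection.

Throughout, $K=[0,1]^d$, and an input is a sequence $x=(x_1,\dots,x_n)\in K^n$. We write $\Pi_n$ for the permutations of $\{1,\dots,n\}$ and $x_\pi$ for the ordering of $x$ given by $\pi$. A function is *invariant* if $f(x_\pi)=f(x)$ for all $\pi$. The sequence made of $j$ copies of $u$ is $u^j$. Vector norms are Euclidean, function norms are uniform, and measures carry the total variation norm.

The best understood invariant model is DeepSets (Zaheer et al., 2017),
$$f(x)=\rho\Big(\sum_{i=1}^n\phi(x_i)\Big),\qquad \phi:K\to\mathbb R^m .$$
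It is a recurrent network whose state is a running sum. For $d=1$ it is universal exactly when $m\ge n$ (Wagstaff et al., 2022). In general $m=2nd+1$ suffices (Dym & Gortler, 2025), and $m\ge d(n-1)$ is necessary (Syed et al., 2026).

Murphy et al. (2019) introduced *Janossy pooling*, which averages an order-sensitive function over all orderings. Their strongest results on arithmetic tasks came from taking this function to be recurrent. The dimension of the pooled vector says little about such a model, since an unrestricted order-sensitive function can simply be the target. The bottleneck is the recurrent state. To our knowledge, the dimension it needs has not been studied.

**Contributions.** (a) We prove that the least state dimension for exact universality is $d+1$, for every $d\ge1$ and $n\ge7$. Even approximating scalar targets with target-dependent cells requires dimension $d$. (b) We show that $N$ fixed orderings and dimension $m$ must satisfy $Nm\ge nd$, and that $N=n$, $m=2d+1$ is attainable. (c) Murphy et al. ask how the loss minimized by permutation sampling relates to the loss of exact pooling. We bound the worst-case gap between them from both sides, with exponents that agree asymptotically as $d$ and $m/d$ grow.

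## 2 Recurrent Janossy Pooling

**Definition 2.1.** A *recurrent network of width $m$* consists of an initial state $E_0\in\mathbb R^m$, a continuous *cell* $\Phi:\mathbb R^m\times K\to\mathbb R^m$, and a continuous *readout* $g:\mathbb R^m\to\mathbb R^p$. Its states are
$$E_t(x_1,\dots,x_t)=\Phi\big(E_{t-1}(x_1,\dots,x_{t-1}),x_t\big).$$
It *represents* $f:K^n\to\mathbb R^p$ if
$$f(x)=\frac1{n!}\sum_{\pi\in\Pi_n}g\big(E_n(x_\pi)\big)\qquad\text{for all }x\in K^n. \tag{1}$$

No function is applied after the average. As in the DeepSets results above, the component maps are arbitrary continuous functions. Width counts the numbers carried from one step to the next.

**Remark 2.1 (Time dependence is free).** Suppose step $t$ has its own continuous cell. The states reachable at each time form a compact set. Translate these sets so that they are disjoint and escape to infinity. By the Tietze extension theorem, the translated cells extend to one cell of the same width. Readouts for different lengths merge in the same way.

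### 2.1 Universality through All Orderings

**Theorem 2.1.** *Let $d\ge1$.*

*(a) There are a cell and an initial state of width $d+1$ with the following property. For any continuous invariant functions $f_n:K^n\to\mathbb R^p$, $n\ge7$, some readout represents all the $f_n$.*

*(b) For $n\ge2$, no network of width at most $d$ represents $x\mapsto\big(\bar x,\ \frac1n\sum_i|x_i-\bar x|^2\big)$, where $\bar x$ is the mean.*

The proof is in Appendix A. Part (b) holds because the constant sequences already fill an open set of a $d$-dimensional state space.

For (a), we start from the running mean and use the extra coordinate to raise thin spikes, whose tips identify the preceding state and input. Continuity forces many sequences to miss the tips. We arrange that every nonconstant multiset has an ordering that reaches a tip at its first change of value, and at every later step. The only remaining ambiguity is the initial run of equal values. A convexity inequality makes this ambiguity triangular, so a readout can correct it.

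**Corollary 2.1.** *For each $n\ge7$, networks of width $d+1$ whose cell and readout are ReLU multilayer perceptrons uniformly approximate, through (1), every continuous invariant function on $K^n$.*

*Proof.* Approximate the cell and readout of Theorem 2.1(a) uniformly for states in a compact neighborhood of those reachable in at most $n$ steps (Leshno et al., 1993). By uniform continuity and induction on time, the states and outputs converge uniformly. ∎

Weakening the notion of universality saves at most one dimension.

**Proposition 2.1.** *For $n\ge2$, there is a continuous invariant $f:K^n\to\mathbb R$ that is not a uniform limit of functions represented with width less than $d$.*

### 2.2 Universality through Few Orderings

We next replace the average in (1) by an average over $N$ orderings.

**Proposition 2.2.**

*(a) Suppose the same $N$ permutations are used for all inputs in some nonempty open subset of $K^n$. If every continuous invariant vector-valued function is represented with width $m$, then $Nm\ge nd$.*

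*(b) For every $n$, there are continuous $\phi_1,\dots,\phi_n:K\to\mathbb R^{2d+1}$ such that each continuous invariant function is the average of $g\big(\sum_i\phi_i(x_{\pi(i)})\big)$ over the $n$ cyclic shifts $\pi$, for some readout $g$.*

By (a), lexicographic sorting needs width $nd$. By (b) and Remark 2.1, width $2d+1$ suffices with $n^2$ cell evaluations, and this is within a factor $2+1/d$ of the best width for $n$ orderings. Part (b) adapts the classical category proof of Kolmogorov's superposition theorem.

### 2.3 Approximation through Permutation Sampling

The $\pi$-SGD algorithm of Murphy et al. (2019) trains on one random ordering at a time. Its objective therefore has the average over orderings outside the loss. For squared loss, the best worst-case value of that objective is
$$\Gamma(m,n,d)=\sup_f\ \inf_{E_0,\Phi,g}\ \max_{x\in K^n}\ \frac1{n!}\sum_{\pi\in\Pi_n}\big(g(E_n(x_\pi))-f(x)\big)^2 .$$
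Here $f:K^n\to[-1,1]$ is continuous and invariant, and the network has width $m$. With the average inside the square, Theorem 2.1 makes this quantity zero for $m\ge d+1$ and $n\ge7$. In that range, $\Gamma$ is exactly the gap between the two worst-case optima.

**Theorem 2.2.** *Let $k\ge1$ and $1\le b\le d$ be integers.*

*(a) If $m<kd$ and $n\ge2k$, then $\Gamma(m,n,d)\ge(4k)^{-k}$.*

*(b) If $m\ge(d+2b)k$, then $\Gamma(m,n,d)\le4\big(\frac{ed}{bk}\big)^k$ for every $n$.*

**Corollary 2.2.** *As $\kappa=m/d\to\infty$, uniformly in $d$ and in $n\ge2\kappa+2$,*
$$\Big(\frac d{d+2}-o(1)\Big)\kappa\log\kappa\ \le\ \log\frac1{\Gamma(m,n,d)}\ \le\ (1+o(1))\,\kappa\log\kappa .$$

*Proof.* In (a), take $k=\lfloor\kappa\rfloor+1$. In (b), take $b=\lceil d/\log\kappa\rceil$ and $k=\lfloor m/(d+2b)\rfloor$. Then $d/b\le\log\kappa$ and $k\ge(\frac d{d+2}-o(1))\kappa$. ∎

In particular, a network that is correct on every ordering needs width at least $\lfloor n/2\rfloor d$ for some targets. Any fixed positive sampling loss, however, is attainable with width $O(d)$.

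## 3 Related Work

**Latent dimension.** Wagstaff et al. (2022) and Syed et al. (2026) study the dimension of the pooled vector. For $k$-ary Janossy pooling with $k$ fixed, the latter prove a lower bound of order $(d(n-k))^{1/k}$. Both papers note that $k=n$ is trivial in this model, because the inner function sees the whole input at once. Our proof of Theorem 2.2(a) follows their strategy of forcing a collision between two disjoint compact sets. We apply it to a prefix that occurs with controlled probability.

**Recurrent models and frames.** Cohen-Karlik et al. (2020) show that a small recurrent network computes parity more compactly than DeepSets. Song et al. (2023) prove length-independent width bounds for recurrent networks of arbitrary depth. There each layer carries its own state, whereas we bound the entire state. Dym et al. (2024) study how to average over few group elements while preserving continuity, with no restriction on the averaged function's memory.

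**Superposition and dimension theory.** Grids with disjoint gaps come from Kolmogorov (1957), and their use with Baire category from Kahane (1975). Proving representability through a lower bound on pushforwards of measures is the method of Sternfeld (1978). Our spikes are inspired by generic maps into dendrites (Bowers, 1985; Sternfeld, 1993). In that literature the inner maps can be chosen independently. Here they are all orderings of one recurrence, and they coincide on constant inputs. Lemmas A.1–A.4 handle these constraints.

## 4 Conclusions

Averaging over orderings lowers the universal state dimension from order $nd$ to exactly $d+1$. Permutation sampling keeps the independence of $n$, at the cost of a worst-case loss that decays factorially in $m/d$.

These are results about expressivity. The cell of Theorem 2.1 comes from a category argument, and we obtain no useful bounds on its regularity, parameter count or required precision. We do not know whether width $d+1$ suffices for $2\le n\le6$ and all $d$. For approximation with $n\ge7$, we leave open whether the least width is $d$ or $d+1$.

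## A Proofs of Results

We use standard facts about semialgebraic sets (Bochnak et al., 1998, Chapters 2 and 9). They are $\sigma$-compact, and semialgebraic maps do not increase dimension. By triangulation, a compact semialgebraic set is a continuous semialgebraic retract of a neighborhood. We also use the following general position principle.

**(GP)** Let $Y$ be semialgebraic with $\dim Y<m$. Let $L_y:\mathbb R^D\to\mathbb R^m$ be surjective affine maps depending semialgebraically on $y\in Y$. Then almost every $\xi$ satisfies $L_y(\xi)\ne0$ for all $y\in Y$.

Indeed, $\{(y,\xi):L_y(\xi)=0\}$ has dimension at most $\dim Y+D-m<D$, and so does its projection.

### A.1 Proof of Theorem 2.1(a)

#### A space of cells

Identify $\mathbb R^d$ with $H=\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$. Write $\operatorname{ht}(h)$ for the last coordinate of $h$, and $\mathbf e$ for the last unit vector. Put
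$$B=\{h:|h|^2\le d,\ \operatorname{ht}(h)\ge0\},\qquad X=B\times K,\qquad Z=\{(u,u):u\in K\}\subset X .$$
Let $c=\lceil d/2\rceil$, so that $2c-1\le d\le2c$.

For $t\ge2$, call a continuous semialgebraic map $\Phi:X\to\mathbb R^{d+1}$ *$t$-tame* if:

- **(T1)** $\operatorname{ht}\Phi\ge0$, and $\Phi(u,u)=u$ for $u\in K$;
- **(T2)** $t|\Phi(h,v)|^2<(t-1)|h|^2+|v|^2-\frac14|h-v|^2$ on $X\setminus Z$;
- **(T3)** $\dim(\Phi(X)\setminus H)\le c$.

The orthogonal projection of $((t-1)h+v)/t$ onto $H$ is $t$-tame, because
$$t\Big|\frac{(t-1)h+v}t\Big|^2=(t-1)|h|^2+|v|^2-\frac{t-1}t|h-v|^2 .$$

Let $\mathcal C_t$ be the uniform closure of the $t$-tame maps. Its members satisfy (T1) and the non-strict form of (T2) on all of $X$, so they map into $B$. The product $\mathcal C=\prod_{t\ge2}\mathcal C_t$ is completely metrizable. Each $(\Phi_t)\in\mathcal C$ defines states by $E_1(u)=u$ and $E_t=\Phi_t(E_{t-1},x_t)$.

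Write $Q(w)=\sum_i|w_i|^2$.

**Lemma A.1.** *For every member of $\mathcal C$, we have $E_j(u^j)=u$, and $j|E_j(w)|^2<Q(w)$ for every nonconstant $w\in K^j$.*

*Proof.* The first claim follows from (T1). For the second, sum the non-strict form of (T2) over $t=2,\dots,j$. At the first $t$ with $w_t\ne w_1$, the preceding state is $w_1$, so the subtracted term is positive. ∎

#### Raising spikes

**Lemma A.2.** *Let $\Phi$ be $t$-tame, let $A\subset X\setminus Z$ be compact, and let $\eta>0$. There are $\delta,\sigma>0$ with the following property.*

*Let $A'\subset A$ be compact and semialgebraic. Let $F:A'\to\mathbb R^L$ be continuous and semialgebraic, with $\dim F(A')<c$ and all fibers of diameter less than $\delta$. Then there is a $t$-tame $\Phi'$ with $\|\Phi'-\Phi\|<\eta$ such that, for all $z\in A'$,*
$$\operatorname{ht}\Phi'(z)\ge\sigma,\qquad\{z'\in X:\Phi'(z')=\Phi'(z)\}=\{z'\in A':F(z')=F(z)\}. \tag{2}$$

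*Proof.* Take a compact neighborhood $A^+$ of $A$ in $X$, disjoint from $Z$. Decrease $\eta$ so that (T2) survives any change of size less than $\eta$ on $A^+$, and set $\sigma=\eta/5$. Choose $\delta$ so that the $\delta$-neighborhood of $A$ in $X$ lies in $A^+$, and so that $|z-z'|\le2\delta$ implies $|\Phi(z)-\Phi(z')|<\sigma$.

Let $G=F(A')$. For each $y\in G$, choose $z_y\in F^{-1}(y)$. By compactness, some open ball around $y$ has its preimage within distance less than $\delta$ of $z_y$. Take a finite subcover and average the points $z_y$ with a semialgebraic partition of unity. Since $X$ is convex, this gives a continuous semialgebraic $\beta:G\to X$ with $|\beta(F(z))-z|<\delta$ on $A'$.

For an affine map $\ell:\mathbb R^L\to\mathbb R^{d+1}$, define the tips
$$\zeta(y)=\Phi(\beta(y))+2\sigma\mathbf e+\ell(y).$$
We can choose $\ell$, with $|\ell|<\sigma$ on $G$, so that:

1. $\zeta(G)$ misses $\Phi(X)\setminus H$.
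2. For $y,y'\in G$ and $\lambda\in[0,1]$, the equation $\zeta(y)=(1-\lambda)\zeta(y')+\lambda\Phi(\beta(y'))$ forces $\lambda=0$ and $y=y'$.

Both follow from (GP) with $\xi=\ell$. In each case the parameters range over a set of dimension at most $2c-1<d+1$. For the first, $\ell\mapsto\ell(y)$ is onto. For the second, $\ell\mapsto\ell(y)-(1-\lambda)\ell(y')$ is onto unless $\lambda=0$ and $y=y'$. Since $\operatorname{ht}\zeta\ge\sigma$, the tips miss all of $\Phi(X)$.

Let $R$ be a semialgebraic neighborhood retraction onto $A'$. Choose $\tau>0$ so that $R(z)$ is defined, and $|R(z)-z|<\delta$, whenever $\operatorname{dist}(z,A')\le2\tau$. With $\lambda=\operatorname{dist}(z,A')/\tau$ and $y=F(R(z))$, put
$$\Phi'(z)=\begin{cases}(1-\lambda)\zeta(y)+\lambda\Phi(\beta(y)),&0\le\lambda\le1,\\ \Phi\big((2-\lambda)\beta(y)+(\lambda-1)z\big),&1\le\lambda\le2,\\ \Phi(z),&\lambda\ge2.\end{cases}$$

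This map is continuous and semialgebraic, and it differs from $\Phi$ only inside $A^+$. Since $|\beta(y)-z|<2\delta$, it differs by at most $4\sigma<\eta$. Its heights are nonnegative, so (T1) and (T2) hold. Its new values lie in a semialgebraic image of $G\times[0,1]$, which gives (T3).

Finally, $\Phi'=\zeta\circ F$ on $A'$. Points with $\lambda\ge1$ map into $\Phi(X)$ and so miss the tips. By property 2, a point with $\lambda\le1$ maps to $\zeta(y)$ only if it lies in $F^{-1}(y)$. This proves (2). ∎

#### One good ordering for every multiset

A sequence is *$\varepsilon$-separated* if any two of its entries are equal or at least $\varepsilon$ apart. Every nonconstant sequence $w$ begins with a unique block $u^jv$ with $v\ne u$, which we call its *opening*. Call $w$ *admissible* if $j=1$ or if $u$ occurs again after the opening.

Given a member of $\mathcal C$, call a nonconstant $w\in K^n$ *$\varepsilon$-resolved* if every $w'\in K^n$ with $E_n(w')=E_n(w)$ satisfies
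$$|E_j(w'_1,\dots,w'_j)-u|<\varepsilon,\qquad|w'_i-w_i|<\varepsilon\quad\text{for all }i>j. \tag{3}$$
Let $U(n,\varepsilon)\subset\mathcal C$ consist of those members for which every nonconstant $\varepsilon$-separated $x\in K^n$ has an admissible, $\varepsilon$-resolved ordering.

**Lemma A.3.** *For $n\ge7$, the set $U(n,\varepsilon)$ is open and dense.*

*Proof.* **Openness.** Suppose members outside $U(n,\varepsilon)$ converge to one inside it, and let $x^{(s)}$ witness their failure. Pass to a subsequence on which the pattern of equal entries is fixed and $x^{(s)}\to x$. By separation, $x$ has the same pattern and is $\varepsilon$-separated.

Choose $\pi$ so that $x_\pi$ is admissible and $\varepsilon$-resolved for the limit. Each $x^{(s)}_\pi$ is admissible with the same $j$, so some $w^{(s)}$ has the same final state and violates (3). The maps $E_j$ and $E_n$ converge uniformly. A limit point of the $w^{(s)}$ therefore contradicts the choice of $\pi$.

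**Density.** It suffices to change given tame cells $\Phi_2,\dots,\Phi_n$ by less than a given $\eta$.

*Step 1: scales.* Let $A_2=\{(u,v)\in K^2:|u-v|\ge\varepsilon\}$. Obtain $\delta_t,\sigma_t$ successively by applying Lemma A.2 to $\Phi_t$, $A_t$ and $\eta$, where
$$A_t=A_2\cup\{(h,v)\in X:\operatorname{ht}(h)\ge\sigma_{t-1}\}\qquad(t\ge3).$$
Put $\delta=\min(\varepsilon,\delta_2,\dots,\delta_n)$.

*Step 2: features.* Build a finite forest whose nodes have levels in $\{2,\dots,n\}$ and carry open axis-parallel boxes of diameter less than $\delta$.

- At each level there are roots, whose boxes lie in $\mathbb R^{2d}$ and cover $K^2$.
- Each node of level $t<n$ has children of level $t+1$, whose boxes lie in $\mathbb R^d$ and cover $K$.

The *endpoints* of a node are the endpoints of the intervals that define its box. Enlarge the boxes slightly so that different nodes share no endpoint. Choose $\gamma>0$ so that endpoints of different nodes are more than $2\gamma$ apart. For a node $\alpha$, let
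$$\chi_\alpha(z)=\min\{1,\ \operatorname{dist}(z,\text{complement of the box of }\alpha)/\gamma\}.$$

Let $w\in K^t$ be nonconstant and $\varepsilon$-separated, with opening $u^jv$. Give each root $\alpha$ of level $j+1$ the weight $\chi_\alpha(u,v)$, and all other roots weight zero. Give a child $\alpha$ of level $s\le t$ its parent's weight times $\chi_\alpha(w_s)$. Let $F_t(w)$ be the vector of weights of all nodes of level at most $t$.

Such a node is *active* if its weight is positive. It is *undecided* if it is active and its own factor $\chi_\alpha$ is less than $1$. Since the boxes form covers, some node of level $t$ is active.

Let $W_t$ be the set of these $w$ with fewer than $c$ undecided nodes. The nonconstant $\varepsilon$-separated sequences form a compact set on which $j$ is locally constant, and being undecided is an open condition there. Hence $W_t$ is compact and semialgebraic, and $F_t$ is continuous and semialgebraic. A nonconstant prefix of length $s$ of a member of $W_t$ lies in $W_s$.

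Once the active and undecided nodes are specified, $F_t$ is a polynomial function of the undecided factors. There are finitely many specifications, so
$$\dim F_t(W_t)<c. \tag{4}$$

*Step 3: counting.* We claim that every nonconstant $\varepsilon$-separated $x\in K^n$ has an admissible ordering in $W_n$. Let $x$ have $r\ge2$ distinct values, with multiplicities $m_u$. The number of openings of admissible orderings is
$$(r-1)\sum_u\max(1,m_u-1)\ \ge\ (r-1)\max(r,n-r)\ >\ 2r .$$
The last step uses $n\ge7$: the maximum is at least $5$ if $r=2$, and at least $4$ otherwise. Choose one ordering for each of these openings.

No node is active for two chosen orderings. Indeed, the root above an active node is active. Its level determines $j$, and its box contains at most one pair of values of $x$.

A node that is undecided for some ordering has an endpoint within $\gamma$ of one of the $rd$ coordinates of the values of $x$. Each coordinate accounts for at most one node. The chosen orderings thus have at most $rd\le2rc$ undecided nodes in total. There are more than $2r$ orderings, so one has fewer than $c$.

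*Step 4: modifying the cells.* We construct $\Phi'_2,\dots,\Phi'_n$ in order. Their states $E'_t$ will satisfy, for $w,w'\in W_t$,
$$\operatorname{ht}E'_t(w)\ge\sigma_t,\qquad E'_t(w)=E'_t(w')\iff F_t(w)=F_t(w'). \tag{5}$$

Suppose the cells before time $t$ are built. For $w\in W_t$, put $P_t(w)=(E'_{t-1}(w_{<t}),w_t)$. Call $w$ *fresh* if $w=u^{t-1}v$, as is always the case when $t=2$. For fresh $w$ we have $P_t(w)=(u,v)\in A_2$. Otherwise $w_{<t}\in W_{t-1}$, and the first component of $P_t(w)$ has height at least $\sigma_{t-1}$. So $A'=P_t(W_t)$ is a compact semialgebraic subset of $A_t$.

The point $P_t(w)$ determines $F_t(w)$. The height of its first component tells whether $w$ is fresh. If so, it determines $w$. If not, (5) at time $t-1$ gives $F_{t-1}(w_{<t})$, which together with $w_t$ gives $F_t(w)$. Hence $F_t=F\circ P_t$ for a semialgebraic $F$ on $A'$, and $F$ is continuous because $W_t$ is compact.

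Conversely, sequences with the same $F_t$ share an active node of level $t$. This leaves two kinds of fiber.

- If that node is a root, all these sequences are fresh, and the fiber of $F$ lies in its box.
- If it is a child, none is fresh. Their prefixes have the same $F_{t-1}$, and hence the same state $h$. The fiber of $F$ lies in the product of $\{h\}$ with the node's box.

All fibers have diameter less than $\delta$. By (4), Lemma A.2 supplies $\Phi'_t$, and (2) gives (5).

*Step 5: decoding.* Let $w\in W_n$ have opening $u^jv$, and let $w'\in K^n$ be arbitrary. Suppose their states agree at a time $t>j$. By (2), the point $(E'_{t-1}(w'_{<t}),w'_t)$ lies in the fiber through $P_t(w_{\le t})$.

If $t>j+1$, this fiber is of the second kind, so the states agree at time $t-1$ and $|w'_t-w_t|<\varepsilon$. If $t=j+1$, it is of the first kind, so the point is within $\varepsilon$ of $(u,v)$. Descending from $t=n$ shows that $w$ is $\varepsilon$-resolved. With Step 3, this proves density. ∎

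By Baire's theorem, fix a member of $\bigcap_{n\ge7,\ s\ge1}U(n,1/s)$. Fix also $n\ge7$.

#### The remaining ambiguity is triangular

Define the *rank* of $w\in K^n$ as a pair, ordered lexicographically. Its first entry is the number of distinct values of $w$. Its second is the number of sequences $y\in K^n$ that use only values of $w$ and have $Q(y)<Q(w)$. Rank is invariant, semialgebraic and takes finitely many values.

Let $S$ be the set of $w$ such that every $w'\ne w$ with $E_n(w')=E_n(w)$ has strictly greater rank.

**Lemma A.4.** *The set $S$ is Borel, and every $x\in K^n$ has an ordering in $S$.*

*Proof.* The pairs $w\ne w'$ with $\operatorname{rank}w'\le\operatorname{rank}w$ form a semialgebraic set. Intersecting it with the closed set $\{E_n(w)=E_n(w')\}$ and projecting shows that the complement of $S$ is $\sigma$-compact.

Distinct constant sequences have distinct states, and nonconstant sequences have greater rank. So constant sequences lie in $S$.

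If $x$ is nonconstant, one admissible ordering $w$ is $1/s$-resolved for infinitely many $s$. Let its opening be $u^jv$, and let $w'\ne w$ have the same final state. By (3),
$$w'_{>j}=w_{>j},\qquad E_j(w'_{\le j})=u .$$
If $w'_{\le j}$ were constant, it would equal $u^j$ and give $w'=w$. So it is nonconstant, $j\ge2$, and Lemma A.1 gives $Q(w')>Q(w)$.

By admissibility, every value of $w$ occurs in $w_{>j}$, and hence in $w'$. Either $w'$ has more distinct values, or it has the same values and larger $Q$. In both cases its rank is greater. ∎

#### The readout

Let $J$ send $g\in C(B)$ to the right side of (1). Its codomain, the continuous invariant real functions, has as its dual the invariant signed Borel measures $\mu$ on $K^n$. The adjoint sends $\mu$ to the pushforward $\nu=(E_n)_*\mu$. A bounded operator between Banach spaces is onto if its adjoint is bounded below (Rudin, 1991, Chapter 4). It therefore suffices to prove $\|\mu\|\le C_n\|\nu\|$.

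List the level sets of the rank in increasing order as $R_1,\dots,R_M$. Put $S_i=S\cap R_i$ and $R_{>i}=\bigcup_{l>i}R_l$. The map $E_n$ is injective on $S_i$.

Let $T_+,T_-\subset S_i$ be disjoint compact sets. Their images are disjoint and compact, and $E_n^{-1}(E_n(T_\pm))\setminus T_\pm\subset R_{>i}$. Hence
$$\mu(T_+)-\mu(T_-)\le\|\nu\|+|\mu|(R_{>i}).$$
By the Hahn decomposition and inner regularity, the same bound holds for $|\mu|(S_i)$. Lemma A.4 shows that the $n!$ permuted copies of $S_i$ cover $R_i$. Since $|\mu|$ is invariant,
$$|\mu|(R_i)\le n!\,\big(\|\nu\|+|\mu|(R_{>i})\big).$$
Downward induction on $i$ gives $\|\mu\|\le(n!+1)^M\|\nu\|$.

So $J$ is onto. Apply this to each output coordinate and each $n\ge7$, and merge the cells and readouts by Remark 2.1. ∎

### A.2 Proof of Theorem 2.1(b)

Suppose such a network exists, and put $D(u)=E_n(u^n)$. Then $g(D(u))=(u,0)$, so $D$ is injective. By invariance of domain, the width is $d$ and $D$ maps the interior of $K$ onto an open set.

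Take a nonconstant $x$ close enough to an interior constant sequence that every $E_n(x_\pi)$ lies in this open set. The last coordinate of $g$ vanishes there. So (1) gives variance zero for $x$, a contradiction. ∎

### A.3 Proof of Proposition 2.1

Choose disjoint $(d-1)$-spheres $S_0,\dots,S_d\subset K$. Choose continuous maps $t_a:K\to\mathbb R^d$ equal to the outward unit normal on $S_a$ and to zero on the other spheres. For an even number of arguments, put
$$P_a(x_1,\dots,x_{2l})=\prod_{i=1}^l\langle t_a(x_{2i-1}),t_a(x_{2i})\rangle .$$
If $n$ is even, let $f$ be the average of $P_0$ over orderings. If $n$ is odd, let $f$ be the average over orderings of $\sum_{a=1}^dP_a(x_1,\dots,x_{n-1})\,t_0(x_n)_a$.

Consider a network of width $m<d$. By the Borsuk–Ulam theorem, each $S_a$ has antipodal points $u_a,v_a$ with $E_1(u_a)=E_1(v_a)$. Put $\nu_a=(\delta_{u_a}-\delta_{v_a})/2$. Any product of $n$ of these measures has norm $1$. It annihilates each $g(E_n(x_\pi))$, as one sees by integrating first in the variable that is read first.

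The vector $\theta_a=\int t_a\,d\nu_a$ has length $1$. For even $n$, we have $\int f\,d\nu_0^{\otimes n}=1$. For odd $n$ and $1\le a\le d$,
$$\int f\,d\big(\nu_a^{\otimes(n-1)}\otimes\nu_0\big)=(\theta_0)_a/n .$$
In both cases the uniform error of the network is at least $1/(n\sqrt d)$. ∎

### A.4 Proof of Proposition 2.2

**(a)** Take a continuous invariant target that separates multisets, such as the coefficient vector of the polynomial $\prod_i(s+\langle y,x_i\rangle)$ in $(s,y)$. Inside the given open set, take a small ball containing no two orderings of one multiset. On this ball the list of $N$ final states must be injective. Invariance of domain gives $Nm\ge nd$.

**(b)** It suffices to treat scalar targets. Put $M=2d+1$. For $\phi=(\phi_{i,a})\in C(K)^{nM}$ and bounded continuous $g_a:\mathbb R\to\mathbb R$, let
$$T_\phi g(x)=\frac1{nM}\sum_{\pi\text{ cyclic}}\ \sum_{a=1}^Mg_a\Big(\sum_{i=1}^n\phi_{i,a}(x_{\pi(i)})\Big).$$
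This lies in the space $V$ of continuous functions invariant under cyclic shifts. For $f$ in the unit ball of $V$, let $U_f$ be the set of $\phi$ for which some $g$ with all $\|g_a\|\le1$ gives $\|f-T_\phi g\|<1-\frac1{2M}$. This set is open.

To prove density, choose pairwise disjoint sets $G_{i,a}\subset[0,1]$. Each is a finite union of short open intervals whose complement consists of short closed intervals. Perturb $\phi_{i,a}$ to be constant on each box of $([0,1]\setminus G_{i,a})^d$. With generic constants, $\sum_i\phi_{i,a}(w_i)$ takes distinct values on distinct products of boxes. At each such value, let $g_a$ equal $f$ at a point of that product. Extend $g_a$ continuously with values in $[-1,1]$.

Each of the $nd$ coordinates of $x$ lies in at most one $G_{i,a}$, and exactly one shift puts its point in position $i$. So all but at most $nd$ of the $nM$ terms are close to $f(x)$. As the intervals shrink, the error is at most $2d/M+o(1)=1-1/M+o(1)$. This proves density.

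By Baire's theorem, some $\phi$ lies in $U_f$ for a countable dense set of $f$ in the unit ball. For this $\phi$, every $f\in V$ admits $g$ with $\|g_a\|\le\|f\|$ and $\|f-T_\phi g\|\le(1-\frac1{4M})\|f\|$. Apply this repeatedly to the residual. The readouts form a uniformly convergent series, whose sum represents $f$ exactly. ∎

### A.5 Proof of Theorem 2.2

**(a)** Choose disjoint closed balls in $K$ of radius $\rho$, with centers $o_1,\dots,o_k$, and a point $o_0\in K$ outside them. For a unit vector $\theta\in(\mathbb R^d)^k$, put $w(\theta)=(o_i+\rho\theta_i)_{i=1}^k$. Write $n=2qk+l$ with $q\ge1$ and $0\le l<2k$. Define two multisets, each containing $l$ copies of $o_0$:

- $x^+(\theta)$ also contains $q+1$ copies of $w(\theta)$ and $q-1$ copies of $w(-\theta)$;
- $x^-(\theta)$ also contains $q$ copies of each.

The entries in ball $i$ sum to $2qo_i+2\rho\theta_i$ in the first case, and to $2qo_i$ in the second. As $\theta$ varies, the orderings of these two families therefore form disjoint compact invariant sets. Using the distances to these sets, choose a continuous invariant $f:K^n\to[-1,1]$ equal to $1$ on the first and $-1$ on the second.

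For any network with $m<kd$, the Borsuk–Ulam theorem gives $\theta$ with $E_k(w(\theta))=E_k(w(-\theta))$. A random ordering of $x^+(\theta)$ begins with $w(\theta)$ with probability at least $(q/n)^k\ge(4k)^{-k}$. The same holds for $x^-(\theta)$ and $w(-\theta)$.

On these two events, the states agree and the unread multisets agree. The outputs thus have the same conditional law, say that of $Y$. The two losses sum to at least
$$(4k)^{-k}\,\mathbb E\big[(Y-1)^2+(Y+1)^2\big]\ge2(4k)^{-k},$$
so one of them is at least $(4k)^{-k}$.

**(b)** We round each input on a grid that depends on its position. Inputs close to many grid walls are recovered with an erasure code.

*Rounding.* Fix $f$ and $\delta>0$. Choose disjoint finite sets $P_1,\dots,P_n\subset(0,1)$, each cutting $[0,1]$ into intervals shorter than $\delta$. Choose $\gamma$ so that the $2\gamma$-neighborhoods of all their points are disjoint and lie in $(0,1)$. Let $q_i$ send each interval of $P_i$ to its midpoint, except within $\gamma$ of $P_i$, where it interpolates linearly. Apply $q_i$ coordinatewise on $K$. It moves each coordinate by at most $\delta$.

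For $u\in K$, let $a_i(u)$ count the coordinates at distance less than $2\gamma$ from $P_i$. Let $r_i(u)$ be the $b$-th smallest distance from a coordinate of $u$ to $P_i$. Put
$$\omega_i(u)=\min\{1,\max\{0,r_i(u)/\gamma-1\}\},\qquad\psi_i(u)=\omega_i(u)\,(1,q_i(u)).$$

The image of $\{a_i=a\}$ under $\psi_i$ has dimension at most $\min(a,b)$. If $a<b$, then $\omega_i=1$ and at most $a$ coordinates of $q_i$ are not midpoints. If $a\ge b$, then either $\psi_i=0$, or at most $b-1$ coordinates are not midpoints and $\omega_i$ adds one parameter.

*Encoding.* Define
$$T(w)=\frac1b\sum_i\min(a_i(w_i),b),\qquad W=\{w:T(w)<k\},\qquad\Psi(w)=(\psi_i(w_i))_{i=1}^n .$$
The set $W$ is compact because $T$ is lower semicontinuous and takes finitely many values. Also $\dim\Psi(W)<bk$. By (GP), applied to pairs of distinct points, some linear map $\Lambda$ into $\mathbb R^{2bk}$ is injective on $\Psi(W)$. Let
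$$E(w)=\Big(\Lambda\Psi(w),\ \Big(\sum_{i=1}^ni^{\,s}q_i(w_i)\Big)_{s=0}^{k-1}\Big)\in\mathbb R^{(d+2b)k}.$$
This is a sum of one term per position. By Remark 2.1, it is the final state of a recurrent network, up to translation.

For $w\in W$, the first block determines $I=\{i:\omega_i(w_i)=0\}$ and every $q_i(w_i)$ with $i\notin I$. Since $|I|\le T(w)<k$, the second block determines the rest through a Vandermonde system. By compactness and Tietze's theorem, there is a readout with $|g|\le1$ and
$$g(E(w))=f\big(q_1(w_1),\dots,q_n(w_n)\big)\qquad(w\in W).$$
The loss at $x$ is thus at most $4\Pr[T(x_\pi)\ge k]$, plus a term that tends to zero with $\delta$, uniformly in $x$.

*The tail bound.* Let $\mu=d/b$. We may assume $k\ge\mu$, since otherwise the claim follows from $\Gamma\le1$. Put $y_{ji}=\min(a_i(x_j),b)/b\in[0,1]$. Disjointness of the neighborhoods gives $\sum_iy_{ji}\le\mu$ for each $j$.

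We have $T(x_\pi)=\sum_jy_{j,\tau(j)}$, where $\tau=\pi^{-1}$ is uniform. For any set $A$ of $s$ indices,
$$\mathbb E\prod_{j\in A}y_{j,\tau(j)}\le\frac{(n-s)!}{n!}\,\mu^s .$$
For $z\ge1$ and $y\in[0,1]$, convexity gives $z^y\le1+(z-1)y$. Expanding the product yields
$$\mathbb E\,z^{T(x_\pi)}\le\sum_{s=0}^n\frac{((z-1)\mu)^s}{s!}\le e^{(z-1)\mu}.$$
Markov's inequality with $z=k/\mu$ gives $\Pr[T(x_\pi)\ge k]\le(e\mu/k)^k$. Letting $\delta\to0$ completes the proof. ∎
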